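# Private Online Release of Adaptive Nonlinear Queries in Time Polynomial in the Universe Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private online release of adaptively chosen *nonlinear* queries. A query is an arbitrary black-box function from $k$ records of a universe of size $N$ to $[0,1]$. Its answer is its mean on $k$ records drawn with replacement from the dataset. Known mechanisms for $m$ such queries need either a dataset of size polynomial in $m$, or running time $N^k$. We avoid both costs. For fixed accuracy and privacy parameters, our mechanism needs $O\big(\sqrt{\log N}\,(k^{3/2}\log m+k^3\log(Nk))\big)$ records and time $N\cdot\mathrm{poly}(k,\log m,\log N)$ per query. It is an iterative database construction that turns an error on a nonlinear query into an error on a linear one, using $k$ synthetic records that it selects privately.

A non-private variant answers the same queries with respect to the population from $\mathrm{poly}(k,\log N)\cdot\log m$ samples. The previous algorithm with such a sample bound, due to Feldman and Steinke, takes time $N^k$. We also obtain private versions, with the same kind of sample and time bounds, of arbitrary black-box learning algorithms for bounded losses. Finally, we show that a private black-box mechanism for the search version of our problem needs $\Omega(N/n)$ evaluations on $n$ records, when $\varepsilon=O(1)$ and $\delta\le 1/(3n+3)$.

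## 1 Introduction

Differential privacy [DMNS06] limits how much any one record can affect the output of an analysis. We consider datasets $X\in\mathcal U^n$ over a universe of finite size $N$. The size $n$ is public, and two datasets are *neighboring* if they differ in one entry.

**Definition 1.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighboring $X,X'$ and all events $S$.

An analyst usually decides what to compute after seeing earlier results. Mechanisms that support such an analyst protect individuals, and they also protect the analyst from overfitting [DFHPRR15, BNSSSU16]. For linear queries, they are well understood. Private multiplicative weights [HR10] answers exponentially many adaptive linear queries, in time polynomial in $N$ per query. Recently, Nikolov and Tang [NT26], building on [NTU26], showed that adaptive linear queries can be answered with error within polylogarithmic factors of the best offline factorization mechanism.

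Much of what analysts do is not linear. They fit a model, run a test, or evaluate a training pipeline whose internals the mechanism cannot inspect. We ask whether the guarantees of private multiplicative weights, including its running time, extend to such analyses.

### Nonlinear Queries

**Definition 1.2 ($k$-ary query).** A $k$-ary query is a function $q:\mathcal U^k\to[0,1]$, given by an evaluation oracle. Its value on a distribution $P$ over $\mathcal U$ is
$$q(P)=\mathbb E_{x\sim P^k}[q(x)].$$
Its answer on a dataset $X$ is $q(P_X)$, where $P_X$ is the empirical distribution of $X$.

Normalized linear queries are the case $k=1$. For larger $k$, a query can ask for the power of a test on $k$ records, the distribution function of an estimator, or the validation loss of a trained model. We assume nothing about the smoothness, convexity or sensitivity of $q$.

To capture analyses whose output is not a number, we also consider a search problem.

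**Definition 1.3 (Search query).** A search query of arity $k$ is a function $f:\mathcal U^k\times\mathcal U^k\to[0,1]$, given by an evaluation oracle. Write $f_z=f(z,\cdot)$, and let $f(P)$ be the value of $f$ as a $2k$-ary query. An answer with error $\alpha$ on $P$ is a tuple $z\in\mathcal U^k$ with $f_z(P)\ge f(P)-\alpha$.

For example, $f(z,x)$ may be the accuracy on test data $x$ of a model trained on $z$. An answer is then a training set that is nearly as good as a random real one.

### Iterative Database Constructions

An iterative database construction (IDC) [RR10, HR10, GRU12] keeps a public hypothesis $H$ about the data. It tests privately whether $H$ answers the current query well, and updates $H$ if it does not. Passing tests are almost free, so the privacy cost depends mainly on the number of updates. Private multiplicative weights and the layered construction of [NT26] both rely on linearity in the same way: a violated query supplies the direction in which to move $H$.

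A nonlinear query supplies no such direction. Suppose that $q$ tests whether at least half of its inputs lie in a set $A$, that $P_X(A)=1$, and that $H(A)$ is small. Then $H$ is badly wrong, but the gradient of $q(\cdot)$ at $H$ is exponentially small in $k$. Evaluating $q$ on real records would reveal a useful direction, but that direction may disclose the records.

Two general approaches were known. One answers every query with independent noise, which needs about $k\sqrt m$ records. The other treats $q$ as a linear query on the universe $\mathcal U^k$, as Feldman and Steinke do [FS17, Section 5.2]. This needs about $k^{3/2}\sqrt{\log N}\log m$ records, but its hypothesis is a table of size $N^k$.

### Our Results

In the informal statements, the accuracy, confidence and privacy parameters are fixed positive constants. Running time counts arithmetic operations and evaluations of the queries.

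**Theorem 1.4 (Main Upper Bound, Informal; see Theorem 5.3).** There is a differentially private mechanism that answers $m$ adaptively chosen $k$-ary queries on any dataset of size
$$n\gtrsim\sqrt{\log N}\,\big(k^{3/2}\log m+k^3\log(Nk)\big),$$
in total time $(m+N)\cdot\mathrm{poly}(n,k,\log m,\log N)$. With each answer, it releases a synthetic distribution on $\mathcal U$ that is accurate for that query. Pure differential privacy is possible with a larger polynomial in $k$ and $\log N$.

The term that depends on $m$ is the same as for the $N^k$-time mechanism. The exponential speedup costs only an additive term in the dataset size, independent of the number of queries.

Without privacy, the additive term is smaller.

**Theorem 1.5 (Population Queries, Informal; see Theorem 5.4).** With the same running time, $m$ adaptively chosen $k$-ary queries about an unknown distribution on $\mathcal U$ can be answered from
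$$O\big(k^2\log N+k^{3/2}\sqrt{\log N}\,\log(mk\log N)\big)$$
independent samples.

Section 5.4 derives two consequences. First, both theorems hold for search queries. Thus any learning algorithm that uses $k$ examples, with any bounded loss, can be made private with $\mathrm{poly}(k,\log N)$ records in time $\mathrm{poly}(N,k)$. Moreover, $m$ adaptively chosen algorithms cost only a further factor of $O(\log m)$ in records.

Second, private synthetic data for a finite class $\mathcal Q$ of bounded linear queries can be generated from $\mathrm{poly}(\log|\mathcal Q|,\log N)$ records in time $\mathrm{poly}(N,\log|\mathcal Q|)$. This requires only a *non-private* oracle that approximates the largest error over $\mathcal Q$ within a constant factor.

Our algorithm rests on an identity. To every $z\in\mathcal U^k$, which we call a *context*, we associate a linear query $G_z$ that can be estimated from $q$, $H$ and $z$ alone. If $z$ consists of real records, a hybrid argument shows that the expected error of $H$ on $G_z$ equals its error on $q$. Symmetrizing $q$ makes the variance of $G_z$ small enough that $O(k\log N)$ multiplicative weights updates suffice.

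The records in $z$ need not be real, however. The identity asks only that each entry be at least as good as an average real record, according to a score of low sensitivity. The best element of the universe has this property, and the exponential mechanism finds one that is almost as good. We can therefore select among $N^k$ contexts with $k$ selections among $N$ elements.

A polynomial dependence on $N$ cannot be avoided for search queries.

**Theorem 1.6 (Lower Bound, Informal; see Theorem 4.1).** For $\varepsilon=O(1)$ and $\delta\le1/(3n+3)$, a private black-box mechanism needs $\Omega(N/n)$ evaluations to answer one search query of arity one.

Our upper bounds require $k$ to be polynomially smaller than $n$, and we do not claim that the exponents of $k$ are optimal. They are worst-case bounds, and do not imply the instance-specific guarantee of [NT26] for linear queries.

### Related Works

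The closest work is [FS17], discussed above. Bassily et al. [BNSSSU16] answer exponentially many low-sensitivity queries with a variant of the median mechanism [RR10]. Their queries may depend on the whole dataset, but the running time is exponential in its size. Ullman [Ull15] extended private multiplicative weights to convex minimization queries. He also converts a nonlinear error into a linear one, using convexity and a private solver for a single query. We need neither.

For linear queries, recent work improves the number of samples when there are few queries [GLL+26], and the running time when the distribution is dense with respect to a known one [Huh26]. Already for $k=1$, a sample size of order $\sqrt{\log N}\log m$ is needed in the usual parameter regimes [BUV14, LT24]. Under cryptographic assumptions, substantially more than $n^2$ arbitrary queries cannot be answered in time $\mathrm{poly}(n,\log N)$ [Ull13, HU14, SU15]. Bun, Steinke and Ullman [BSU17] separated oblivious from adaptive analysts using search problems of a different kind, whose valid answers depend on the entire dataset.

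The generic private learner [KLNRS11] and the generic synthetic data mechanism [BLR13] enumerate exponentially many candidates. The offline IDC of [GRU12] requires a private algorithm that finds a badly answered query. Neel, Roth and Wu [NRW19] use non-private optimization oracles and avoid time polynomial in $N$, but need structural assumptions on the query class.

Our ingredients are classical: the hybrid argument [GM84], Hoeffding's projection [Hoe48], the method of conditional expectations [Rag88], and greedy selection with the exponential mechanism [GLMRT10]. To our knowledge, their combination into an efficient IDC for arbitrary queries is new.

## 2 Preliminaries

### 2.1 Notational Conventions

- For a distribution $P$ and a function $g:\mathcal U\to\mathbb R$, we write $P(g)=\mathbb E_{x\sim P}[g(x)]$.
- For a tuple $z$, the prefixes of lengths $i$ and $i-1$ are $z_{\le i}$ and $z_{<i}$. The empty tuple is $\emptyset$.
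- A function of a dataset is $\Delta$-sensitive if it changes by at most $\Delta$ between neighbors.
- We assume $N\ge3$, $\alpha,\beta\in(0,1/3]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$. The letter $C$ denotes a sufficiently large absolute constant.
- We work in the real arithmetic model, with exact sampling from Laplace and explicit finite distributions.

### 2.2 Basic Tools for Differential Privacy

**Lemma 2.1 (AboveThreshold [DR14, Section 3.6]).** There is an $\varepsilon_0$-differentially private algorithm that is given a threshold $\tau$ and an adaptive sequence of $\Delta$-sensitive functions $\phi$. It answers $\bot$ to each, until it answers $\top$ and stops. On at most $M$ functions, with probability at least $1-\beta'$, every $\bot$ has $\phi(X)\le\tau+\xi$ and a $\top$ has $\phi(X)\ge\tau-\xi$, where $\xi=8\Delta\ln(2M/\beta')/\varepsilon_0$.

**Lemma 2.2 (Exponential mechanism [MT07]).** Given a $\Delta$-sensitive score for each $x\in\mathcal U$, there is an $\varepsilon_1$-differentially private algorithm that selects an element in time $O(N)$. With probability at least $1-\beta'$, its score is within $2\Delta\ln(N/\beta')/\varepsilon_1$ of the maximum.

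**Lemma 2.3 (Composition [DR14, BS16]).** Consider an adaptive composition of $\varepsilon_i$-differentially private algorithms, with the $\varepsilon_i$ fixed in advance. It is $\sum_i\varepsilon_i$-differentially private. It is $(\varepsilon,\delta)$-differentially private if $\sum_i\varepsilon_i^2\le\varepsilon^2/(5\ln(1/\delta))$.

**Lemma 2.4 (Generalization [BNSSSU16, full version, Theorem 7.2]).** Let $\varepsilon'\in(0,1/3)$, $\delta'\in(0,\varepsilon'/4)$ and $B\ge(\varepsilon')^{-2}\log(4\varepsilon'/\delta')$. Suppose that an $(\varepsilon',\delta')$-differentially private algorithm takes $Y\sim D^B$ and outputs a $\Delta$-sensitive function $\phi$ of $B$ records. Then
$$\Pr\Big[\big|\phi(Y)-\mathbb E_{Y'\sim D^B}\,\phi(Y')\big|\ge18\varepsilon'\Delta B\Big]\le\delta'/\varepsilon'.$$

### 2.3 Interactive Differential Privacy

An adaptive analyst chooses each query as a function of everything released so far. An interactive mechanism is private if, for every such analyst, the transcript of the interaction is a private function of the dataset.

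**Definition 2.5 (Tracking).** A mechanism $(\alpha,\beta)$-*tracks* $P$ for $m$ queries if the following holds for every adaptive analyst, with probability at least $1-\beta$. In response to each query $q$, the mechanism releases a number $v$ and a distribution $H$ such that
$$|v-q(P)|\le\alpha\qquad\text{and}\qquad|q(H)-q(P)|\le\alpha .$$
The analyst may know $P$.

## 3 A Linear Form for Nonlinear Queries

Fix a $k$-ary query $q$ and distributions $P$ and $H$. Let $\bar q$ be the average of $q$ over all permutations of its arguments. For $z\in\mathcal U^i$ with $0\le i\le k$, define
$$q_P(z)=\mathbb E_{y\sim P^{k-i}}[\bar q(z,y)],\qquad \mathrm{gap}(z)=q_P(z)-q_H(z).$$
Then $\mathrm{gap}(\emptyset)=q(P)-q(H)$, and $\mathrm{gap}(z)=0$ for all $z\in\mathcal U^k$.

**Definition 3.1.** The linear query of a context $z\in\mathcal U^k$ is
$$G_z=\sum_{i=1}^kg_i,\qquad\text{where}\quad g_i(x)=q_H(z_{<i},x)-q_H(z_{<i}).$$
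The *loss* of $z$ with sign $s\in\{-1,1\}$ is
$$\mathrm{loss}_s(z)=s\sum_{i=1}^k\Big(\mathbb E_{x\sim P}[\mathrm{gap}(z_{<i},x)]-\mathrm{gap}(z_{\le i})\Big).$$

The function $G_z$ does not depend on $P$. The loss measures how much worse the entries of $z$ are than draws from $P$ at keeping the signed gap large.

**Proposition 3.2.** For every context $z$ and sign $s$,
$$s\,P(G_z)=s\,\big(q(P)-q(H)\big)-\mathrm{loss}_s(z).$$
Moreover, $H(G_z)=0$, $\|G_z\|_\infty\le k$ and $H(G_z^2)\le k$.

*Proof.* We have $\mathbb E_{x\sim P}\,q_P(z_{<i},x)=q_P(z_{<i})$ and $\mathbb E_{x\sim P}\,q_H(z_{<i},x)=q_H(z_{<i})+P(g_i)$. Subtracting gives
$$P(g_i)=\mathrm{gap}(z_{<i})-\mathbb E_{x\sim P}[\mathrm{gap}(z_{<i},x)].$$
Since $\mathrm{gap}(z)=0$, we also have $\sum_i\mathrm{gap}(z_{<i})=\mathrm{gap}(\emptyset)+\sum_i\mathrm{gap}(z_{\le i})$. Summing the displayed equation over $i$ proves the identity.

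Clearly $H(g_i)=0$ and $|g_i|\le1$. For the second moment, put $r=k-i+1$. Let $Y_1,\dots,Y_r$ be independent draws from $H$, and let $F=\bar q(z_{<i},Y_1,\dots,Y_r)$. By symmetry, $\mathbb E[F\mid Y_j]-\mathbb EF=g_i(Y_j)$ for every $j$. Hence
$$0\le\mathrm{Var}\Big(F-\sum_jg_i(Y_j)\Big)=\mathrm{Var}(F)-r\,H(g_i^2).$$
As $F\in[0,1]$, this gives $H(g_i^2)\le1/(4r)$. By the triangle inequality, $H(G_z^2)^{1/2}\le\sum_{r=1}^k\frac1{2\sqrt r}\le\sqrt k$. ∎

**Corollary 3.3.** Let $H$ have full support, and let $\eta=\alpha/(16k)$. Suppose that $s(q(P)-q(H))\ge\alpha/2$ and $\|\hat G-G_z\|_\infty\le\alpha/32$. Define $H'(x)\propto H(x)e^{\eta s\hat G(x)}$. Then
$$\mathrm{KL}(P\|H)-\mathrm{KL}(P\|H')\ge\eta\Big(\frac{3\alpha}8-\mathrm{loss}_s(z)\Big).$$

*Proof.* The left side equals $\eta sP(\hat G)-\ln H(e^{\eta s\hat G})$. Replacing $\hat G$ by $G_z$ changes it by at most $\eta\alpha/16$. Since $|\eta G_z|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, Proposition 3.2 gives
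$$\ln H(e^{\eta sG_z})\le\eta^2k=\eta\alpha/16.$$
The same proposition gives $sP(G_z)\ge\alpha/2-\mathrm{loss}_s(z)$. Combining the three bounds proves the claim. ∎

The quantities $q_H(z)$ and $q_{P_X}(z)$ are averages of exponentially many terms, so we estimate them by sampling. The following lemma, proved in Appendix A, does this without increasing the sensitivity.

**Lemma 3.4.** Let $\zeta,\beta'\in(0,1)$ and $h=\lceil\zeta^{-2}\ln(2/\beta')\rceil$. For any tuple $z$ of length at most $k$, one can estimate $q_H(z)$ with $h$ evaluations of $q$, and $q_{P_X}(z)$ with $nh$ evaluations. Each estimate has error at most $\zeta$ with probability at least $1-\beta'$. For every fixed value of its coins, the second estimate is a $(k/n)$-sensitive function of $X$.

## 4 Lower Bound on the Number of Evaluations

Our mechanism scans the universe when it selects a context. We show that a private mechanism for search queries must inspect a substantial part of it.

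**Theorem 4.1 (Lower Bound, Formal).** Let $\delta\le1/(3n+3)$. Suppose that $\mathcal M$ makes at most $T$ evaluations and is $(\varepsilon,\delta)$-differentially private for every fixed search query of arity one. Suppose also that, for every such query and every $X\in\mathcal U^n$, it outputs an answer with error $1/2$ on $P_X$ with probability at least $2/3$. Then
$$T+1\ge\frac{N}{3e^\varepsilon(n+1)}.$$

*Proof.* Draw $x_1,\dots,x_{n+1}$ independently and uniformly from $\mathcal U$, and let $S$ be the set of their values. Let $X=(x_1,\dots,x_n)$ and $f(z,x)=\mathbf 1\{z\in S\}$. Then $f(P_X)=1$, so $\mathcal M^f(X)\in S$ with probability at least $2/3$.

For $i\le n$, let $X^{(i)}$ be $X$ with $x_i$ replaced by $x_{n+1}$, and let $X^{(n+1)}=X$. Compare two executions on $X^{(i)}$ with the same coins. The first uses $f$, and the second uses the indicator of $\{x_j:j\ne i\}$. They agree until an evaluation has $x_i$ as its first argument.

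The second execution is independent of $x_i$. It evaluates or outputs at most $T+1$ elements. Therefore $\Pr[\mathcal M^f(X^{(i)})=x_i]\le(T+1)/N$. Applying privacy for each fixed $x_1,\dots,x_{n+1}$ and averaging, we get
$$\Pr[\mathcal M^f(X)=x_i]\le e^\varepsilon(T+1)/N+\delta .$$
Summing over $i$ gives $2/3\le(n+1)e^\varepsilon(T+1)/N+1/3$. ∎

## 5 Adaptive Private Query Release

We first describe an IDC with two unspecified subroutines, which are its only access to the data. We then implement them in the private setting and in the population setting.

### 5.1 An Iterative Database Construction for Nonlinear Queries

The subroutine $\mathsf{Test}(q,v)$ returns $s\in\{-1,0,1\}$. We call a test *correct* for $P$ if either

- $s=0$ and $|q(P)-v|\le7\alpha/8$, or
- $s\ne0$ and $s\,(q(P)-v)\ge5\alpha/8$.

The subroutine $\mathsf{Context}(q,H,s)$ returns a tuple in $\mathcal U^k$.

> **Algorithm 1: Nonlinear IDC**
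>
> **Parameters:** arity $k$, horizon $m$, accuracy $\alpha$, confidence $\beta$, update limit $R$.
>
> Let $H$ be uniform on $\mathcal U$, and let $\eta=\alpha/(16k)$. On receiving a query $q$:
>
> 1. Let $v$ be an estimate of $q(H)$, and let $s\gets\mathsf{Test}(q,v)$.
> 2. If $s=0$, release $v$, $H$ and the number of updates so far, and wait for the next query.
> 3. Otherwise, let $z\gets\mathsf{Context}(q,H,s)$.
> 4. Compute $\hat G$ from Definition 3.1, replacing each value of $q_H$ by an estimate.
> 5. Update $H(x)\gets H(x)e^{\eta s\hat G(x)}$ for all $x$, and renormalize.
> 6. If this was update number $R$, halt. Otherwise, return to step 1.

There are at most $M=m+R$ tests. Including the estimates made by the subroutines below, there are at most $K=2M+4RkN$ estimates. Each is computed by Lemma 3.4 with fresh coins, with accuracy $\zeta=\alpha/(64k)$ and failure probability $\beta/(4K)$. So all estimates are accurate with probability at least $1-\beta/4$.

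**Lemma 5.1.** Let $R>64k\ln N/\alpha^2$. Consider an execution in which all estimates are accurate and all tests are correct for $P$. Suppose that, if it makes $R$ updates, the losses of their contexts sum to at most $R\alpha/8$. Then the algorithm does not halt, and every released pair satisfies $|v-q(P)|\le\alpha$ and $|q(H)-q(P)|\le\alpha$.

*Proof.* In step 1 we have $|v-q(H)|\le\zeta\le\alpha/8$. A correct test with $s=0$ therefore gives both accuracy claims.

A correct test with $s\ne0$ gives $s(q(P)-q(H))\ge\alpha/2$. Also $\|\hat G-G_z\|_\infty\le2k\zeta=\alpha/32$, so Corollary 3.3 applies to every update. If there were $R$ updates, $\mathrm{KL}(P\|H)$ would decrease by at least
$$\eta\Big(\frac{3R\alpha}8-\frac{R\alpha}8\Big)=\frac{R\alpha^2}{64k}>\ln N .$$
This is impossible, since the divergence is nonnegative and starts at no more than $\ln N$. ∎

### 5.2 The Main Algorithm

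In the private setting we take $P=P_X$.

> **Algorithm 2: Private subroutines**
>
> **Parameters:** $\varepsilon_0,\varepsilon_1$.
>
> Maintain an instance of AboveThreshold with parameter $\varepsilon_0$, sensitivity $k/n$ and threshold $3\alpha/4$. Start a new instance for the first test after each $\top$.
>
> $\mathsf{Test}(q,v)$:
> 1. Compute an estimate $\hat q$ of $q(P_X)$.
> 2. Submit $\hat q-v$ to AboveThreshold, and return $1$ if the answer is $\top$.
> 3. Submit $v-\hat q$, and return $-1$ if the answer is $\top$. Otherwise return $0$.
>
> $\mathsf{Context}(q,H,s)$: for $i=1,\dots,k$,
> 1. For each $x\in\mathcal U$, compute estimates of $q_{P_X}(z_{<i},x)$ and $q_H(z_{<i},x)$. Let $u(x)$ be $s$ times their difference.
> 2. Select $z_i$ by the exponential mechanism with scores $u$, sensitivity $k/n$ and parameter $\varepsilon_1$.
>
> Then return $z$.

**Lemma 5.2.** Suppose that the estimates in a call to $\mathsf{Context}$ are accurate, and that each selection has score within $\alpha/(16k)$ of the maximum. Then $\mathrm{loss}_s(z)\le\alpha/8$.

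*Proof.* Each score $u(x)$ is within $2\zeta$ of $s\cdot\mathrm{gap}(z_{<i},x)$. Hence
$$s\cdot\mathrm{gap}(z_{\le i})\ \ge\ \max_x\,s\cdot\mathrm{gap}(z_{<i},x)-4\zeta-\frac{\alpha}{16k}\ \ge\ s\,\mathbb E_{x\sim P_X}[\mathrm{gap}(z_{<i},x)]-\frac\alpha{8k}.$$
Summing over $i$ proves the lemma. ∎

**Theorem 5.3 (Main Upper Bound, Formal).** With suitable parameters, Algorithm 1 with the subroutines of Algorithm 2 is $(\varepsilon,\delta)$-differentially private. It $(\alpha,\beta)$-tracks $P_X$ for $m$ queries of arity $k$, for every $X\in\mathcal U^n$, provided that
$$n\ge C\,\frac{\sqrt{\ln N\,\ln(1/\delta)}}{\varepsilon\alpha^2}\Big(k^{3/2}\ln m+k^3\ln\frac{Nk}{\alpha\beta}\Big).$$
With other parameters, it is $(\varepsilon,0)$-differentially private and has the same accuracy, provided that
$$n\ge C\,\frac{\ln N}{\varepsilon\alpha^3}\Big(k^2\ln m+k^4\ln\frac{Nk}{\alpha\beta}\Big).$$
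In both cases the total running time is $(m+N)\cdot\mathrm{poly}(n,k,1/\alpha,\ln(mN/\beta))$.

*Proof.* Set $R=\lfloor64k\ln N/\alpha^2\rfloor+1$. For approximate privacy, set
$$\varepsilon_0=\frac{\varepsilon}{\sqrt{10R\ln(1/\delta)}},\qquad\varepsilon_1=\frac{\varepsilon_0}{\sqrt k}.$$
For pure privacy, set $\varepsilon_0=\varepsilon/(2R)$ and $\varepsilon_1=\varepsilon_0/k$.

*Privacy.* Fix the coins of the analyst and of all estimates. By Lemma 3.4, every function submitted to AboveThreshold and every score is $(k/n)$-sensitive. The queries, $H$, $v$ and $\hat G$ are determined by earlier test outcomes and selections.

The transcript is thus a post-processing of at most $R$ phases. Each phase consists of one instance of AboveThreshold followed by at most $k$ selections. In the first case, $R\varepsilon_0^2+Rk\varepsilon_1^2=\varepsilon^2/(5\ln(1/\delta))$. In the second, $R\varepsilon_0+Rk\varepsilon_1=\varepsilon$. Lemma 2.3 gives the privacy claims, and averaging over the fixed coins preserves them.

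*Accuracy.* Apply Lemma 2.1 to each instance, with at most $2M$ functions and failure probability $\beta/(4R)$. Apply Lemma 2.2 to each selection, with failure probability $\beta/(4Rk)$. With probability at least $1-\beta/2$, all instances have error at most $\alpha/16$ and all selections have error at most $\alpha/(16k)$, provided that
$$\frac{8k}{n\varepsilon_0}\ln\frac{16MR}\beta\le\frac\alpha{16}\qquad\text{and}\qquad\frac{2k}{n\varepsilon_1}\ln\frac{4NRk}\beta\le\frac\alpha{16k}.$$
The first logarithm is $O(\ln m+\ln\frac{Nk}{\alpha\beta})$, and the second is $O(\ln\frac{Nk}{\alpha\beta})$. Substituting $R$, $\varepsilon_0$ and $\varepsilon_1$ shows that both inequalities follow from the assumed bound on $n$.

With probability at least $1-\beta$, these events hold and all estimates are accurate. Each test then compares $q(P_X)-v$ with $\pm3\alpha/4$ up to an error of $\alpha/16+\zeta\le\alpha/8$, so it is correct. By Lemma 5.2, each context has loss at most $\alpha/8$. Lemma 5.1 now applies.

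*Running time.* There are at most $K=O(m+RkN)$ estimates, each using $O(n\zeta^{-2}\ln(K/\beta))$ evaluations. After each update, we can store the cumulative probabilities of $H$ in time $O(N)$, and then sample from $H$ in time $O(\log N)$. We count a release of $H$ as access to this table, which changes at most $R$ times. ∎

### 5.3 Non-private Adaptive Query Release

Suppose now that the records are independent samples from a population $P$. If privacy is not required, unused real records can serve as contexts.

**Theorem 5.4 (Population Queries, Formal).** There is a mechanism that $(\alpha,\beta)$-tracks every distribution $P$ on $\mathcal U$ for $m$ queries of arity $k$, given
$$n=O\left(\frac{k^2\ln(N/\beta)}{\alpha^2}+\frac{k^{3/2}\sqrt{\ln(N/\beta)\ln(1/(\alpha\beta))}}{\alpha^3}\,\ln\frac{mk\ln N}{\alpha\beta}\right)$$
independent samples from $P$. Its running time is as in Theorem 5.3.

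*Proof.* Run Algorithm 1 with $R=\lceil128k\ln(4N/\beta)/\alpha^2\rceil$. Reserve $Rk$ samples for contexts, and let $\mathsf{Context}$ return the next $k$ unused ones. Group the remaining samples into blocks $Y_1,\dots,Y_B\in\mathcal U^k$.

Implement $\mathsf{Test}$ as in Algorithm 2, with $\hat q=\frac1B\sum_bq(Y_b)$. This has sensitivity $1/B$ with respect to one block. Set
$$\varepsilon'=\frac\alpha{288},\quad\delta'=\frac{\varepsilon'\beta}8,\quad\varepsilon_0=\frac{\varepsilon'}{\sqrt{5R\ln(1/\delta')}},\quad B=\Big\lceil\frac{C}{\alpha\varepsilon_0}\ln\frac{MR}\beta\Big\rceil .$$
The total number of samples, $k(R+B)$, is as claimed.

*Contexts.* Each entry of a context is a draw from $P$ that is independent of the preceding execution. By Definition 3.1, the total loss is a sum of at most $Rk$ martingale differences. Conditionally on the past, each lies in an interval of length $2$. By the Azuma–Hoeffding inequality, the total exceeds $R\alpha/8$ with probability at most
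$$\exp\big(-R\alpha^2/(128k)\big)\le\beta/4.$$

*Tests.* By Lemma 2.1 and the choice of $B$, all instances of AboveThreshold have error at most $\alpha/16$, except with probability $\beta/4$. On that event, a test that is incorrect for $P$ must have $|\hat q-q(P)|>\alpha/16$.

Consider an observer who knows $P$, the reserved samples, the coins of the analyst and of the estimates, and all test outcomes. The observer outputs the query of the first incorrect test, or a constant query if there is none. By Lemma 2.3, this output is $(\varepsilon',\delta')$-differentially private with respect to the blocks. Apply Lemma 2.4 with $D=P^k$ and $\Delta=1/B$. The observer's query has $|\hat q-q(P)|\ge18\varepsilon'=\alpha/16$ with probability at most $\beta/8$. Hence all tests are correct, except with probability $3\beta/8$.

Adding the probability $\beta/4$ of an inaccurate estimate, the hypotheses of Lemma 5.1 hold with probability at least $1-\beta$. The running time is bounded as before. ∎

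This gives an efficient algorithm for the estimation problem of [FS17].

**Corollary 5.5.** Consider $m$ adaptively chosen estimators $\phi:\mathcal U^k\to T$, where $T\subset\mathbb R$ is finite and $|T|\ge2$. With the resources of Theorem 5.4 for $\alpha=1/8$ and $m\lceil\log_2|T|\rceil$ queries, one can output for each estimator a value $w\in T$ such that
$$\Pr_{x\sim P^k}[\phi(x)\le w]\ge\tfrac38\qquad\text{and}\qquad\Pr_{x\sim P^k}[\phi(x)<w]\le\tfrac58.$$
These bounds hold for all $m$ estimators with probability at least $1-\beta$.

*Proof.* Use binary search with the queries $\mathbf 1\{\phi(x)\le w\}$. It finds a $w$ whose answer is at least $1/2$ and whose predecessor's answer is below $1/2$. Here the largest element of $T$ is assigned the answer $1$, and a missing predecessor is assigned $0$. ∎

Privacy and population accuracy can also be obtained together. The proof is in Appendix A.

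**Corollary 5.6.** Let $X\sim P^n$. Apply the first part of Theorem 5.3 with privacy parameters $\varepsilon\le\alpha/(18k)$ and $\delta\le\alpha\beta/(72k)$. Then the mechanism $(3\alpha,2\beta)$-tracks $P$.

### 5.4 Search Queries and Synthetic Data

Because the hypothesis $H$ is released, the analyst can use it to construct new queries. We give two applications.

**Theorem 5.7 (Search queries).** Theorems 5.3 and 5.4 hold for $m$ adaptively chosen search queries of arity $k$, with error $3\alpha$ and failure probability $2\beta$. The error is measured on $P_X$ and on $P$, respectively. The bounds on $n$ change by constant factors, and the total time is $mN\cdot\mathrm{poly}(n,k,1/\alpha,\ln(mN/\beta))$.

*Proof.* Write $P$ for the tracked distribution in either setting. Run the tracking mechanism with arity $2k$, padding queries with unused arguments. Given a search query $f$, repeat the following round.

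1. Submit $f$ as a $2k$-ary query, and receive $H$.
2. Using only $H$, find $z$ with $f_z(H)\ge f(H)-\alpha$.
3. Submit $f_z$. If this causes no update, output $z$.

For step 2, fix $z_1,\dots,z_k$ in order. At each position, estimate the conditional expectation of $f$ under $H^{2k}$ for every candidate, to accuracy $\alpha/(2k)$, and choose the largest. The best candidate is at least as good as the average under $H$, so each choice loses at most $\alpha/k$.

Every round either answers a search query or causes an update. There are therefore at most $m+R$ rounds, and the horizon $2(m+R)$ suffices. This changes the bounds on $n$ only by constants. By Hoeffding's inequality, all estimates in step 2 can be made accurate with total failure probability $\beta$, within the stated time.

When $z$ is output, the same $H$ is accurate for both $f$ and $f_z$. Hence
$$f_z(P)\ge f_z(H)-\alpha\ge f(H)-2\alpha\ge f(P)-3\alpha .$$
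The procedure is itself an adaptive analyst, so privacy is preserved. ∎

Two instances of Theorem 5.7 are worth stating. In both, $A$ is an arbitrary deterministic algorithm on $k$ records, and $P$ is the tracked distribution.

- **Learning.** For a loss $\ell$ with values in $[0,1]$, take $f(z,x)=1-\ell(A(z),x_1)$. The loss of $A(z)$ on $P$ exceeds the expected loss of $A$ on a fresh sample from $P$ by at most $3\alpha$.
- **Estimation in a metric space.** Suppose that $A$ is within a known distance $r$ of some $\theta$ with probability at least $0.9$ under $P^k$. Take $f(z,x)=\mathbf 1\{d(A(z),A(x))\le2r\}$ and $\alpha=0.1$. Then $f_z(P)\ge0.81-0.3>0.1$. So some $x$ has both $d(A(z),A(x))\le2r$ and $d(A(x),\theta)\le r$, which gives $d(A(z),\theta)\le3r$.

Our last result returns to linear queries. For a finite class $\mathcal Q$ of functions $\mathcal U\to[0,1]$ and a signed measure $\nu$, write $\|\nu\|_{\mathcal Q}=\max_{g\in\mathcal Q}|\nu(g)|$.

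**Theorem 5.8 (Synthetic data).** Suppose that a deterministic oracle $D$ satisfies $\|\nu\|_{\mathcal Q}\le D(\nu)\le\kappa\|\nu\|_{\mathcal Q}$ for all signed measures $\nu$. Let $k=\lceil\kappa^2\ln(2|\mathcal Q|)/(2\alpha^2)\rceil$, and suppose that
$$n\ge C\,\frac{k^3\sqrt{\ln N\,\ln(1/\delta)}}{\varepsilon\alpha^2}\ln\frac{Nk}{\alpha\beta}.$$
Then an $(\varepsilon,\delta)$-differentially private algorithm outputs a distribution $H$ with $\|H-P_X\|_{\mathcal Q}\le2\alpha$, with probability at least $1-\beta$. It uses $\mathrm{poly}(N,n,k,1/\alpha,\ln(1/\beta))$ time and oracle calls.

*Proof.* Run the mechanism of Theorem 5.3 with horizon $m=R$. Given its current hypothesis $H$, submit the query
$$q^H(z)=\min\{1,\ D(P_z-H)\},$$
where $P_z$ is the empirical distribution of $z\in\mathcal U^k$. Repeat until a query causes no update, and output $H$.

On the success event of Theorem 5.3 there are fewer than $R$ updates, so the process ends within the horizon. At that point $q^H(P_X)\le q^H(H)+\alpha$.

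By Jensen's inequality, and since $\|P_z-H\|_{\mathcal Q}\le1$,
$$q^H(P_X)\ge\mathbb E_{z\sim P_X^k}\|P_z-H\|_{\mathcal Q}\ge\|P_X-H\|_{\mathcal Q}.$$
By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
$$q^H(H)\le\kappa\sqrt{\ln(2|\mathcal Q|)/(2k)}\le\alpha .$$
Combining the three inequalities completes the proof. ∎

## A Additional Proofs

*Proof of Lemma 3.4.* Let $r$ be $k$ minus the length of $z$. For a permutation $\pi$, let $q^\pi$ be $q$ with its arguments permuted by $\pi$. Each estimate is the average of $h$ independent trials.

A trial for $q_H(z)$ draws a uniform $\pi$ and $y\sim H^r$, and returns $q^\pi(z,y)$.

For $q_{P_X}(z)$, index the records by $\mathbb Z_n$. A trial draws a uniform $\pi$ and independent uniform shifts $a_1,\dots,a_r\in\mathbb Z_n$, and returns
$$\frac1n\sum_{j\in\mathbb Z_n}q^\pi(z,X_{j+a_1},\dots,X_{j+a_r}).$$
For each $j$, the $r$ indices are independent and uniform, so the trial has mean $q_{P_X}(z)$. For any fixed shifts, each position of $X$ occurs in at most $r\le k$ terms. The trial is therefore $(k/n)$-sensitive, and so is an average of trials.

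In both cases the trials are unbiased and lie in $[0,1]$. Hoeffding's inequality bounds the failure probability by $2e^{-2h\zeta^2}\le\beta'$. ∎

*Proof of Corollary 5.6.* Put $\varepsilon'=\alpha/(18k)$ and $\delta'=\varepsilon'\beta/4$. The transcript is $(\varepsilon',\delta')$-differentially private. The bound on $n$ in Theorem 5.3 implies both the sample size condition of Lemma 2.4 and $n\ge k^2/\alpha$.

An observer who knows $P$ selects from the transcript the answered query $q$ that maximizes $\max\{|v-q(P)|,\,|q(H)-q(P)|\}$, or a constant query if none was answered.

The function $\phi(X)=q(P_X)$ is $(k/n)$-sensitive, because $k$ uniform indices include a given position with probability at most $k/n$. Its mean over a fresh dataset is within $k^2/n\le\alpha$ of $q(P)$, because $k$ uniform indices are distinct except with probability at most $k^2/n$.

By Lemma 2.4, except with probability $\beta/4$, we have $|q(P_X)-q(P)|\le18\varepsilon'k+\alpha=2\alpha$. By Theorem 5.3, except with probability $\beta$, all queries are answered, and both $v$ and $q(H)$ are within $\alpha$ of $q(P_X)$. The worst query thus has error at most $3\alpha$. ∎
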